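# A Relative Entropy Bound for Energy Efficient Delay Constrained Scheduling over Unknown Fading Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, we bound what a transmitter loses by not knowing the statistics of its arrivals and fading. The model has $K$ users, divisible traffic, finite buffers, a finite input alphabet, a strongly convex power function, and a peak rate above the largest arrival. For fixed positive Lagrange multipliers, we prove that the scheduler that is optimal for a law $\mathbb Q$, when run under a law $\mathbb P$, has excess expected cost at most $C\,D(\mathbb P\|\mathbb Q)$. The two laws are arbitrary, and $C$ depends neither on them nor on the horizon. Every universal source code therefore yields a universal scheduler. In particular, one scheduler has $O(\log T)$ Lagrangian regret over $T$ slots for all finite-state hidden Markov sources. Examples show that this rate, and the order of $C$ in $K$ and the multipliers, cannot be improved. For a known horizon, we also give a model-free scheduler that meets average delay constraints on every sample path and is asymptotically power optimal for every stationary ergodic source. For irreducible hidden Markov sources, its expected excess energy is $O(\log^3T\log\log T)$ at almost every delay budget for which all constraints bind. Computational efficiency is not claimed.**

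***Index Terms*—Energy Efficient Scheduling, Post-Decision State, Relative Entropy, Universal Coding, Regret**

## I. Introduction

A wireless transmitter saves energy by holding data until the channel improves, and by spreading bursts over several slots. Both measures add delay. The best compromise depends on the law of future arrivals and channel states, which the transmitter seldom knows.

Salodkar, Bhorkar, Karandikar and Borkar [1] addressed this difficulty by learning a value function of the *post-decision state*, the backlog left just after a transmission. Their analysis is asymptotic, and their model has one user with independent and identically distributed (i.i.d.) inputs. They left open how to treat several users, and how to use the structure of the problem to learn faster.

Behind these questions lies a basic one: *how much does ignorance of the model cost?* In data compression the answer is exact. A code designed for the law $\mathbb Q$ and used under $\mathbb P$ wastes $D(\mathbb P\|\mathbb Q)$ nats, where $D$ is relative entropy. A scheduler appears more fragile than a code, because a wrong decision stays in the queue and affects later slots. We show that, for divisible traffic and strongly convex power, its loss is nevertheless at most a constant multiple of the same quantity.

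### A. Related Work

The trade-off between power and delay was formulated in [2], and its large-delay behavior for several users was studied in [3]. A multi-user learning scheme that combines single-user learners appears in [4]. The universal scheduler of [5] allows arbitrary inputs, but its benchmark is a finite-lookahead policy rather than the optimum at a given delay.

For tabular weakly communicating constrained Markov decision processes, regret and constraint violation of $\tilde O(\sqrt T)$ are achievable, and this is optimal in the worst case up to logarithmic factors [6]. Greedy post-decision learning with Markov inputs has square-root regret bounds [7]. Curvature is known to give faster rates in other settings. These include discounted control with i.i.d. noise [8] and competition with linear controllers [9], [10].

The closest result in control is due to Xu [11], who competes with $N$ arbitrary policies at regret $O(\log N)$ by tracking their simulated trajectories. That result takes the cost to be strongly convex jointly in the state and the input, and the inputs to be unconstrained. Both assumptions fail for a queue, whose delay cost is linear and whose backlog is constrained.

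Linear bounds in relative entropy are classical for problems without a controlled state. Examples are log-optimal investment [12], [13] and prediction with mixable losses [14], [15]. For general bounded losses the corresponding bound has order $\sqrt{TD}$ [16]. The value of information in control has been studied from other angles in [17], [18]. To our knowledge, no horizon-free linear bound was known for the mismatch loss of an optimal queue controller under arbitrary input laws.

### B. Our Contributions

All results concern the model of Section II. Unlike [1], it treats traffic as divisible.

1. For fixed positive multipliers, the mismatch loss is at most $C\,D(\mathbb P\|\mathbb Q)$ (Theorem 1). No independence, Markov or stationarity assumption is needed.
2. A greedy post-decision rule comes within $C\ln N$ of the best of $N$ arbitrary schedulers in Lagrangian cost, on every input sequence and at all times (Theorem 2). This gives logarithmic regret for hidden Markov sources of unknown order.
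3. For a known horizon, one scheduler meets the delay constraints on every sample path and attains the optimal power for every stationary ergodic source. For irreducible hidden Markov sources and almost every binding budget, its expected excess energy is polylogarithmic (Theorem 3).
4. With a common multiplier $\ell$, buffers of size $1/\ell$ and the other system constants fixed, $C=O(K/\ell)$. This order is necessary. Logarithmic regret is also necessary, even for one user with i.i.d. inputs (Theorem 4).

Sections II and III describe the model and the problem. Section IV states the relative entropy bound, Section V the algorithms, and Section VI the lower bounds. Section VII concludes. The proofs are in the Appendix.

## II. System Model

There are $K$ queues and time is slotted. At the start of slot $t$ the transmitter observes the input $\xi_t=(A_t,X_t)$, which lies in a finite set $\Xi$. Here $A_t\in[0,a]^K$ is the vector of arrivals and $X_t$ is the channel state. The transmitter then sends $U_t\in[0,b]^K$, where $b>a$. The post-decision backlog must satisfy

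$$Y_t=Y_{t-1}+A_t-U_t\in[0,B]^K. \tag{1}$$

The action $U_t=A_t$ is always feasible. We take $Y_0=0$ unless stated otherwise.

*Assumption 1:* For each $x$, the power $P(x,\cdot)$ is continuously differentiable and $\mu$-strongly convex on $[0,b]^K$. Moreover, $P(x,0)=0$ and $0\le\partial_kP\le g$ for every $k$.

The Shannon power function $(e^u-1)/x$ with $x>0$ satisfies this assumption. So does the power function of a Gaussian broadcast channel with distinct gains. If the users are labeled so that $0<x_1<\dots<x_K$, and $1/x_{K+1}=0$, that function is

$$P(x,u)=\sum_{k}\Big(\frac1{x_k}-\frac1{x_{k+1}}\Big)\big(e^{u_1+\dots+u_k}-1\big).$$

A *scheduler* chooses a feasible $U_t$ as a function of $\xi^t=(\xi_1,\dots,\xi_t)$. By convexity, randomization does not lower expected costs. The inputs are not affected by the actions.

A *hidden Markov source* with $s$ states is given by an initial distribution and by the probabilities of moving from state $\sigma$ to state $\sigma'$ while emitting $\xi$. It is *irreducible* if its state chain is irreducible. I.i.d. sources and Markov sources of any finite order are hidden Markov sources.

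Throughout, $|\cdot|$ is the Euclidean norm and information is measured in nats.

## III. Problem Description

### A. The Constrained Problem

Let $\mathcal E_T=\sum_{t\le T}P(X_t,U_t)$ be the energy used. By Little's law, average delay constraints amount to bounds on the average backlogs. Given a budget $\delta\in(0,\infty)^K$, the problem is

$$\text{minimize }\ \mathbf E\,\mathcal E_T\quad\text{subject to}\quad \mathbf E\sum_{t\le T}Y_t\le T\delta. \tag{2}$$

### B. The Lagrangian Approach

For multipliers $\lambda\in[0,\infty)^K$ and a scheduler $u$, define

$$J_T(u)=\sum_{t\le T}\big[P(X_t,U_t)+\lambda\cdot Y_t\big],\qquad J_T^*(\mathbb P)=\min_u\mathbf E_{\mathbb P}J_T(u).$$

Let $u^{\mathbb P}$ be the minimizer. It is unique on histories of positive probability, and on other histories we let it send $A_t$. The *regret* of $u$ under $\mathbb P$ is $\mathbf E_{\mathbb P}J_T(u)-J_T^*(\mathbb P)$.

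For a stationary source, the limit $\gamma(\lambda)=\lim_T J_T^*(\mathbb P)/T$ exists. Put

$$P^*(\delta)=\max_{\lambda\ge0}\big[\gamma(\lambda)-\lambda\cdot\delta\big]. \tag{3}$$

Every scheduler feasible for (2), even one that knows $\mathbb P$, satisfies

$$\mathbf E\,\mathcal E_T\ge TP^*(\delta)-O(1). \tag{4}$$

These facts are verified after Lemma 4. Theorem 3 shows that $P^*(\delta)$ is attained for ergodic sources, so it is the optimal power at budget $\delta$.

## IV. A Relative Entropy Bound

For $\lambda\in(0,\infty)^K$, define

$$G_k=g+\frac{\lambda_kB}{b-a},\qquad C=\sum_{k=1}^K\max\Big\{\frac{36G_k^3}{\mu\lambda_k},\ 8G_kB\Big\}. \tag{5}$$

The constant $C$ involves neither the horizon, nor the input law, nor the size of $\Xi$.

*Theorem 1:* Let Assumption 1 hold, let $\lambda\in(0,\infty)^K$, and fix any initial backlog. Let $\mathbb P$ and $\mathbb Q$ be any laws on $\Xi^T$. Then every scheduler $u$ satisfies

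$$\mathbf E_{\mathbb Q}\exp\Big(\frac{J_T(u^{\mathbb Q})-J_T(u)}{C}\Big)\le1. \tag{6}$$

Consequently,

$$\mathbf E_{\mathbb P}J_T(u^{\mathbb Q})-J_T^*(\mathbb P)\le C\,D(\mathbb P\|\mathbb Q). \tag{7}$$

Inequality (6) is the counterpart for queues of the competitive optimality of log-optimal portfolios [12], and of the central condition of [15]. The next statement is the counterpart of the bound in [13].

*Corollary 1:* In the setting of Theorem 1, let $S$ be finite-valued side information revealed before slot 1. Then

$$0\le J_T^*(\mathbb P)-\mathbf E\,J_T^*\big(\mathbb P(\cdot\,|S)\big)\le C\,I(S;\xi^T).$$

*Proof:* The left inequality holds because $S$ can be ignored. For the right one, apply (7) with true law $\mathbb P(\cdot\,|S)$ and design law $\mathbb P$, and average over $S$. ■

In particular, knowing the entire future is worth at most $C$ times the entropy of the inputs.

The idea behind Theorem 1 is as follows. An optimal scheduler attaches a price, or water level, to queued data. A rival scheduler whose post-decision backlog differs by $z$ is in effect betting $z$ on the next change of that price. The risk of this bet is quadratic in $z$, and the delay cost has no curvature with which to offset it. However, the price of queue $k$ drifts downward at rate $\lambda_k$ whenever that queue is neither empty nor full. We construct a potential that converts this drift into the missing curvature.

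## V. On-Line Algorithms

### A. Fixed Multipliers

Put $\epsilon_k=\min\{\mu\lambda_k/(18G_k^3),\,1/(4G_kB)\}$, so that $C=\sum_k2/\epsilon_k$. Define the potential and the set of admissible prices by

$$W(z,p)=\sum_k\big[p_kz_k-\epsilon_kz_k^2\,p_k(4G_k-p_k)\big],\qquad \Pi(y)=\prod_k\Big[0,\ g+\frac{\lambda_ky_k}{b-a}\Big]. \tag{8}$$

Consider a finite or countable family of schedulers $u^i$, with weights $w_i>0$ that sum to at most 1. Since the inputs are exogenous, the transmitter can simulate the backlog $Y_t^i$ and the cost $J_t(u^i)$ of each one. From these it forms a post-decision value function:

$$F_t(y,p)=C\ln\sum_iw_i\exp\Big(-\frac{J_t(u^i)+W(Y_t^i-y,\,p)}{C}\Big),\qquad V_t(y)=\max_{p\in\Pi(y)}F_t(y,p).$$

> **Algorithm 1.** In each slot $t$:
> 1. Observe $\xi_t$ and advance every simulated scheduler by one slot.
> 2. Send a feasible $u$ that minimizes $P(X_t,u)+\lambda\cdot y+V_t(y)$, where $y=Y_{t-1}+A_t-u$.

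*Theorem 2:* Let Assumption 1 hold and let $\lambda\in(0,\infty)^K$. For every input sequence, every $T$ and every $i$, the cost of Algorithm 1 satisfies

$$J_T\le J_T(u^i)+C\ln(1/w_i).$$

We next fix a universal law $\mathbb Q^\circ$, following the usual construction of twice-universal codes [19]. For each $s\ge1$ and $\ell\ge s|\Xi|$, take all $s$-state hidden Markov sources with a uniform initial state whose transition-and-emission probabilities are positive multiples of $1/\ell$. Give this class a weight proportional to $(s\ell)^{-2}$, divided equally among its members. Let $\mathbb Q^\circ$ be the resulting mixture.

Write $D_T$ for the relative entropy of $\mathbb P$ with respect to $\mathbb Q^\circ$ over $T$ slots. As verified in the Appendix,

$$D_T\le\begin{cases}(s^2|\Xi|+2)\ln T+O(1)&\text{for an $s$-state hidden Markov source},\\ o(T)&\text{for a stationary source}.\end{cases} \tag{9}$$

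*Corollary 2:* In the setting of Theorem 2, there is one scheduler whose regret is at most $C[D_T+2\ln(T+1)]$ for all $\mathbb P$ and all $T$. This is $O(\log T)$ for every hidden Markov source and $o(T)$ for every stationary source.

*Proof:* Let $u^i$ be optimal for $\mathbb Q^\circ$ over $i$ slots, and let it send $A_t$ afterwards. Apply Theorem 2 with $w_i=1/(i(i+1))$, and apply (7) to $u^T$. ■

### B. Delay Constraints

The multipliers must now be learned as well. Let the horizon $T$ be known and large. We take $T$ even; if it is odd, the first slot's arrivals are sent at once and the scheme is run on the remaining slots. Set

$$\omega=\ln\ln T,\qquad L=2g+\frac{Kga}{\min_k\delta_k},\qquad \Lambda=[1/\omega,L]^K,\qquad R=B+\frac{B^2}{b-a}.$$

Divide the first $T/2$ slots into epochs of lengths $n_1=1$ and $n_{j+1}=\lceil(n_1+\dots+n_j)/\omega^2\rceil$, shortening the last one to fit. Use the same lengths in reverse order for the second half. The number of epochs is $m=O(\omega^2\ln T)$.

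> **Algorithm 2.** Maintain virtual queues $Y_t$, and choose any $\lambda^1\in\Lambda$. In epoch $j$:
> 1. Serve the virtual queues by the optimal $n_j$-slot scheduler for the multipliers $\lambda^j$, the current virtual backlog, and the law $\mathbb Q^\circ$ conditioned on the past.
> 2. Let $S^j$ be the sum of $Y_t-\delta$ over the epoch. If $j<m$, put $i_j=\min(j,m-j)$ and
> $$\lambda^{j+1}=\mathrm{Proj}_\Lambda\Bigg[\frac{\sum_{i\le i_j}n_i\lambda^i+\omega(S^1+\dots+S^j)}{\sum_{i\le i_j}n_i}\Bigg].$$
>
> Real queue $k$ copies virtual queue $k$ up to and including the first slot in which the accumulated backlog $\sum_tY_{t,k}$ exceeds $T\delta_k-R$. After that slot, it always sends as much as it can.

The effective step size of the multiplier update falls during the first half and rises during the second. The rise removes the accumulated constraint error before time runs out.

Call $\delta$ *regular* if $P^*$ has a second-order Taylor expansion at $\delta$ and all constraints bind, meaning that $\partial_kP^*(\delta)<0$ for every $k$. The function $P^*$ is convex. By Alexandrov's theorem, the first condition therefore holds for Lebesgue-almost every $\delta$.

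*Theorem 3:* Let Assumption 1 hold and let $\delta\in(0,\infty)^K$. For all sufficiently large $T$, the real backlogs $\hat Y_t$ of Algorithm 2 satisfy $\sum_{t\le T}\hat Y_t\le T\delta$ on every input sequence. Its energy $\hat{\mathcal E}_T$ satisfies the following.

(a) For every stationary ergodic source, $\mathbf E\,\hat{\mathcal E}_T=TP^*(\delta)+o(T)$.

(b) For every stationary irreducible hidden Markov source and every regular $\delta$,

$$\mathbf E\,\hat{\mathcal E}_T\le TP^*(\delta)+O(\ln^3T\,\ln\ln T).$$

The implied constants depend on the system, the source and $\delta$.

*Remark 1:* By (4), the comparison in (b) is with every scheduler that knows the source and meets the constraints only in expectation. Algorithm 2 is not given the number of hidden states or the curvature of $P^*$.

## VI. Lower Bounds

Both examples use $P(x,u)=\sum_k(e^{u_k}-1)/x$, with $a=\ln4$ and $b=2a$.

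*Theorem 4:* (a) Let $x\in\{1/4,1,10\}$, let $\lambda_k=\ell\in(0,1/4]$ for all $k$, and let $B=1/\ell$. For every $r\ge1$ there are a horizon and $2^r$ input sequences with the following property. On at least one of them, any given scheduler costs at least $Kr/(16\ell)$ more than the optimum for that sequence.

(b) Let $K=1$, $\lambda=1$ and $B=\ln 4$. There are a family of two-letter i.i.d. sources and a constant $c>0$ such that, for every $T\ge3$, every scheduler has regret at least $c\ln T$ on some source of the family.

In (a), take $\mathbb Q$ uniform on the $2^r$ sequences and $\mathbb P$ a point mass, so that $D(\mathbb P\|\mathbb Q)=r\ln2$. It follows that no constant below $K/(16\ell\ln2)$ is possible in (7). The same holds in Theorem 2, using the $2^r$ sequence-optimal schedulers with equal weights. For this system (5) gives $C=O(K/\ell)$, so the best constant has order exactly $K/\ell$.

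## VII. Conclusions and Discussions

We have shown that, for fixed positive multipliers, scheduling for an unknown source costs at most a constant times the redundancy of compressing it. Redundancy bounds from source coding thus become regret bounds for multi-user scheduling. The delay constraints themselves can be enforced on every sample path, at a polylogarithmic energy cost under the conditions of Theorem 3(b).

These results concern information rather than computation. Algorithm 1 simulates its whole family of schedulers, and Algorithm 2 solves dynamic programs for a mixture law. We have not optimized the numerical constants, and we do not know whether the power of the logarithm in Theorem 3(b) is necessary. The proofs rely on strong convexity, so they do not cover indivisible packets or time-division power functions.

## Appendix

### A. Prices and the Potential

Let $\bar\Pi=\prod_k[0,G_k]$, which contains $\Pi(y)$ for every backlog $y$. Consider a feasible step from $y$ to $y'=y+A-u$ in channel state $x$. We say that the prices $(p,\pi)$ *support* this step if, for every $k$,

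$$(\partial_kP(x,u)-p_k)(v-u_k)\ge0\quad\text{for all }v\in[0,b], \tag{10}$$

$$(\lambda_k+\pi_k-p_k)(w-y'_k)\ge0\quad\text{for all }w\in[0,B]. \tag{11}$$

The next lemma is the core of the argument. Its use of a potential that is concave in one argument is in the spirit of Burkholder's method; see [20].

*Lemma 1:* In (8), allow any $\epsilon_k\in(0,1/(4G_kB)]$. Put $C=\sum_k2/\epsilon_k$ and $\theta_k=2\epsilon_kG_k\lambda_k-18\epsilon_k^2G_k^4/\mu$.

(i) For $z\in[-B,B]^K$, the function $W(z,\cdot)$ is convex on $\bar\Pi$, and $e^{-W(z,\cdot)/C}$ is concave on $\bar\Pi$.

(ii) Let $p,\pi\in\bar\Pi$ support a step $y\to y'$ with cost $c=P(x,u)+\lambda\cdot y'$. Let $\tilde y\to\tilde y'$ be any feasible step with the same input, and let $\tilde c$ be its cost. With $z=\tilde y-y$ and $z'=\tilde y'-y'$,

$$\tilde c-c+W(z',\pi)\ge W(z,p)+\sum_k\theta_kz_k'^2. \tag{12}$$

For the $\epsilon_k$ of Section V, we have $\theta_k\ge\epsilon_kG_k\lambda_k>0$.

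*Proof:* We drop the index $k$ when working in one coordinate. Let $h(p)=p(4G-p)$. On $[0,G]$ we have $0\le h\le3G^2$, $2G\le h'\le4G$ and $h''=-2$.

(i) The Hessian of $W$ in $p$ is diagonal, with entries $2\epsilon_kz_k^2$. Since $4\epsilon GB\le1$, each first derivative satisfies $|z-\epsilon z^2h'(p)|\le2|z|$. For any vector $v$, the Cauchy–Schwarz inequality gives

$$(v\cdot\nabla_pW)^2\le\Big(\sum_k2|v_kz_k|\Big)^2\le C\sum_k2\epsilon_kz_k^2v_k^2=C\,v^{\top}\nabla_p^2W\,v.$$

This is the condition for $e^{-W/C}$ to be concave.

(ii) The two actions differ by $\Delta=z-z'$. Put $\nu=\lambda+\pi-p$. By (11), $\nu_kz'_k\ge0$ for every $k$. Strong convexity and (10) give

$$\tilde c-c\ \ge\ p\cdot\Delta+\tfrac\mu2|\Delta|^2+\lambda\cdot z'\ =\ p\cdot z-\pi\cdot z'+\nu\cdot z'+\tfrac\mu2|\Delta|^2. \tag{13}$$

It therefore suffices to prove, in each coordinate, that

$$|\nu z'|+\tfrac\mu2\Delta^2+\epsilon\big[z^2h(p)-z'^2h(\pi)\big]\ge\theta z'^2.$$

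Since $p-\pi=\lambda-\nu$, the mean value theorem gives $h(p)-h(\pi)\ge2G\lambda-4G|\nu|$. Also $(z^2-z'^2)h(p)\ge-6G^2|z'\Delta|$. The left side is therefore at least

$$|\nu z'|\,(1-4\epsilon G|z'|)+\big(\tfrac\mu2\Delta^2-6\epsilon G^2|z'\Delta|\big)+2\epsilon G\lambda z'^2.$$

The first term is nonnegative. The second is at least $-18\epsilon^2G^4z'^2/\mu$. ■

*Lemma 2:* On histories of positive $\mathbb Q$-probability, step $t$ of $u^{\mathbb Q}$ is supported by prices $p_t(\xi^t),\pi_t(\xi^t)\in\bar\Pi$. They satisfy $\pi_T=0$ and $\pi_t=\mathbf E_{\mathbb Q}[p_{t+1}|\xi^t]$ for $t<T$.

*Proof:* Relax (1) to $Y_t\ge Y_{t-1}+A_t-U_t$, keeping $U_t$ and $Y_t$ in their boxes. This does not change the optimal value. Indeed, given a relaxed solution, truncate each $U_t$ to the data actually present. The resulting scheduler has coordinatewise smaller actions and backlogs, and so costs no more.

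Thus $u^{\mathbb Q}$ solves a finite-dimensional differentiable convex program with affine constraints, and Lagrange multipliers exist. Write the multiplier of the relaxed constraint at $\xi^t$ as $\mathbb Q(\xi^t)p_t(\xi^t)\ge0$, and define $\pi_t$ as in the statement. The optimality conditions for $U_t$ and $Y_t$ are exactly (10) and (11).

We show by backward induction that $p_t\in\Pi(Y_{t-1})$. The induction hypothesis, or $\pi_T=0$, gives $\pi_t\in\Pi(Y_t)$. If $U_{t,k}<b$, then (10) gives $p_{t,k}\le g$. If $U_{t,k}=b$, then $Y_{t,k}\le Y_{t-1,k}-(b-a)<B$, and (11) gives

$$p_{t,k}\le\lambda_k+\pi_{t,k}\le\lambda_k+g+\frac{\lambda_kY_{t,k}}{b-a}\le g+\frac{\lambda_kY_{t-1,k}}{b-a}. \tag{14}$$

■

*Lemma 3:* Let $u$ minimize $P(x,v)+(\lambda+\pi)\cdot(y+A-v)$ over feasible $v$, and suppose $\pi\in\Pi(y')$ with $y'=y+A-u$. Then $(p,\pi)$ supports this step for some $p\in\Pi(y)$.

*Proof:* The feasible set is a product of intervals, so we may argue coordinatewise.

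- If $\partial_kP(x,u)=\lambda_k+\pi_k$, let $p_k$ be this common value.
- If $\partial_kP(x,u)<\lambda_k+\pi_k$, then $y'_k=0$ or $u_k=b$. In the first case take $p_k=\partial_kP(x,u)$. Otherwise take $p_k=\lambda_k+\pi_k$, which is admissible by the computation in (14).
- If $\partial_kP(x,u)>\lambda_k+\pi_k$, then $y'_k=B$ or $u_k=0$. In the first case take $p_k=\partial_kP(x,u)$. Otherwise take $p_k=\lambda_k+\pi_k<g$.

In every case (10) and (11) hold. ■

### B. Proof of Theorem 1

Let $z_t$ be the backlog of $u$ minus that of $u^{\mathbb Q}$, and let $\Gamma_t=J_t(u)-J_t(u^{\mathbb Q})$. Take the prices of Lemma 2, with $\pi_0=\mathbf E_{\mathbb Q}p_1$, and define

$$M_t=\exp\big(-[\Gamma_t+W(z_t,\pi_t)]/C\big).$$

By (12), $M_t\le\exp(-[\Gamma_{t-1}+W(z_{t-1},p_t)]/C)$. Both $\Gamma_{t-1}$ and $z_{t-1}$ are functions of $\xi^{t-1}$. Hence Lemma 1(i) and Jensen's inequality give $\mathbf E_{\mathbb Q}[M_t|\xi^{t-1}]\le M_{t-1}$.

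Since $W(0,\cdot)=W(\cdot,0)=0$, we have $M_0=1$ and $M_T=e^{-\Gamma_T/C}$. This proves (6). For (7), take $u=u^{\mathbb P}$ and $f=-\Gamma_T/C$ in the standard inequality $\mathbf E_{\mathbb P}f\le D(\mathbb P\|\mathbb Q)+\ln\mathbf E_{\mathbb Q}e^f$. ■

We record two variants for later use. First, sum (12) over $t$ and use the convexity of $W$ in $p$. With $\theta=\min_k\theta_k>0$, this gives

$$\mathbf E_{\mathbb Q}J_T(u)-J_T^*(\mathbb Q)\ge\theta\,\mathbf E_{\mathbb Q}\sum_{t\le T}|z_t|^2. \tag{15}$$

Second, let all $\epsilon_k$ equal a small $\epsilon$. The last sum in (12) is then at least $-c_0\epsilon^2$, where $c_0=18B^2\sum_kG_k^4/\mu$. Repeating the proof with $\Gamma_t+c_0\epsilon^2t$ in place of $\Gamma_t$ gives

$$\mathbf E_{\mathbb P}J_T(u^{\mathbb Q})-J_T^*(\mathbb P)\le\frac{2K}{\epsilon}D(\mathbb P\|\mathbb Q)+c_0\epsilon^2T. \tag{16}$$

This bound is uniform over $\lambda\in(0,L]^K$.

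### C. Proofs of Theorem 2 and of (9)

Fix $t$. For $\pi\in\bar\Pi$, let $u(\pi)$ minimize $P(X_t,v)+(\lambda+\pi)\cdot(Y_{t-1}+A_t-v)$ over feasible $v$. Let $y(\pi)$ be the resulting backlog. By strong convexity, both are unique and continuous in $\pi$.

The function $F_t$ is continuous, and it is concave in $p$ by Lemma 1(i). Hence the correspondence

$$\pi\mapsto\arg\max_{p\in\Pi(y(\pi))}F_t(y(\pi),p)$$

has nonempty convex values and, by Berge's maximum theorem, a closed graph. Kakutani's theorem gives a fixed point $\pi$. This device is borrowed from defensive forecasting [21].

At the fixed point, $\pi\in\Pi(y(\pi))$. Lemma 3 then gives $p\in\Pi(Y_{t-1})$ such that $(p,\pi)$ supports the step with action $u(\pi)$. Let $c$ be the cost of this step. Applying (12) to every $u^i$ yields

$$c+V_t(y(\pi))=c+F_t(y(\pi),\pi)\le F_{t-1}(Y_{t-1},p)\le V_{t-1}(Y_{t-1}).$$

The action of Algorithm 1 makes the left side no larger. Summing over $t$ gives $J_T+V_T(Y_T)\le V_0(Y_0)\le0$. Finally,

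$$V_T(Y_T)\ge F_T(Y_T,0)\ge C\ln w_i-J_T(u^i).$$

This proves Theorem 2. ■

For (9), let $\mathbb P$ be an $s$-state source and put $\ell=s|\Xi|(T+1)$. Replace each transition-and-emission probability $q$ by $(\lfloor s|\Xi|Tq\rfloor+1)/\ell$. Each row then sums to at most one, and we add the remainder to any entry. Every new entry is at least $qT/(T+1)$.

The new source therefore gives each sequence $\xi^T$ probability at least $\mathbb P(\xi^T)/(es)$. Its class has at most $\ell^{s^2|\Xi|}$ members. Hence $\ln(\mathbb P(\xi^T)/\mathbb Q^\circ(\xi^T))\le(s^2|\Xi|+2)\ln T+O(1)$ for every sequence.

For a stationary source, apply this pointwise bound to its Markov approximation of order $k$. It follows that $\limsup D_T/T$ is at most $H(\xi_{k+1}|\xi^k)$ minus the entropy rate. This difference tends to zero as $k\to\infty$. ■

### D. Proof of Theorem 3

In this part, $c$ denotes constants that may depend on the system, the source and $\delta$, but not on $T$.

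*Lemma 4:* A scheduler can be imitated from any other initial backlog at an extra cost of at most $H_0=B\sum_kG_k$, on every input sequence.

*Proof:* Let the original backlog be $Y_t$. The imitator, with backlog $\tilde Y_t$, sends $\tilde Y_{t-1}+A_t-Y_t$ clipped to $[0,b]^K$. This is feasible. In each coordinate, the gap $\tilde Y_t-Y_t$ moves monotonically toward zero. The two actions thus differ by at most $B$ in total, which costs at most $gB$ in energy.

A positive gap survives a slot only if the imitator sends $b$, which lowers its backlog by at least $b-a$. This happens at most $B/(b-a)$ times. The extra delay cost of queue $k$ is therefore at most $\lambda_kB^2/(b-a)$. ■

For a stationary source, Lemma 4 shows that $J_n^*+H_0$ is subadditive in $n$. By Fekete's lemma, $\gamma(\lambda)$ exists and $J_n^*\ge n\gamma(\lambda)-H_0$. The function $\gamma$ is Lipschitz, and sending all arrivals at once shows that $0\le\gamma\le Kga$.

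Put $d(\lambda)=\gamma(\lambda)-\lambda\cdot\delta$. It follows that $d$ has a maximizer $\lambda^*$, and that $\lambda^*\cdot\delta\le Kga$. The lower bound on $J_T^*$ at $\lambda^*$ gives (4). We abbreviate $P^*(\delta)=d(\lambda^*)$ to $P^*$.

For a fixed interval $I$ of slots, let $J^*(I,\lambda)$ be the optimal expected cost over $I$, conditional on the inputs before $I$. The starting backlog may be any function of those inputs.

*Lemma 5:* (i) For a stationary ergodic source, uniformly in the position of $I$,

$$\mathbf E\sup_{\lambda\in[0,L]^K}\big[J^*(I,\lambda)-|I|\gamma(\lambda)\big]\le o(|I|).$$

(ii) For a stationary irreducible hidden Markov source and $\lambda\in(0,L]^K$,

$$\big|J^*(I,\lambda)-|I|\gamma(\lambda)\big|\le c/\min_k\lambda_k.$$

*Proof:* (i) Fix $\eta>0$ and a finite $\eta$-net of $[0,L]^K$. Choose $\ell$ so that $J_\ell^*+H_0\le\ell(\gamma+\eta)$ at every net point. At a net point $\lambda$, let $f(\xi^\ell)$ be the realized cost of the optimal $\ell$-slot scheduler.

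Imitate that scheduler on consecutive blocks of length $\ell$, and send $A_t$ in the leftover slots. Averaging over the $\ell$ possible offsets gives

$$J^*(I,\lambda)\le\frac1\ell\,\mathbf E\Big[\sum(f+H_0)\,\Big|\,\text{past}\Big]+c\ell,$$

where the sum runs over all windows of length $\ell$ in $I$. By the $L^1$ ergodic theorem, $\mathbf E|\sum(f-\mathbf Ef)|=o(|I|)$. The net is finite, and both $J^*(I,\cdot)/|I|$ and $\gamma$ are $\sqrt KB$-Lipschitz. The expected supremum is thus at most $c\eta|I|+o(|I|)$. Now let $\eta\to0$.

(ii) Let $M$ be the transition matrix of the hidden chain. Let $f_n(\sigma)$ be the optimal $n$-slot cost from empty queues when the initial hidden state is $\sigma$. For the source $\mathbb P_\alpha$ with initial distribution $\alpha$, Corollary 1 gives

$$\alpha f_n\le J_n^*(\mathbb P_\alpha)\le\alpha f_n+C\ln s. \tag{17}$$

We claim that

$$\|f_{n+n'}-f_n-M^nf_{n'}\|_\infty\le H_0+C\ln s. \tag{18}$$

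For the upper bound on $f_{n+n'}(\sigma)$, act optimally for $n$ slots, then imitate the optimal scheduler for $\alpha=M^n(\sigma,\cdot)$ and use (17). For the lower bound, reveal the hidden state after $n$ slots and use Lemma 4.

The right side of (18) and $\|f_1\|_\infty$ are both at most $c/\min_k\lambda_k$. Applying (18) to the pairs $(n,1)$ and $(1,n)$ gives a bound of the same form on $\|f_n-Mf_n\|_\infty$. By irreducibility, only constant vectors are fixed by $M$. Hence $\max f_n-\min f_n$ also has a bound of this form.

Now average (18) over the stationary distribution $\varrho$. The sequence $\varrho f_n$ is additive up to $H_0+C\ln s$, so it stays within that distance of a linear function of $n$. By (17), the slope is $\gamma(\lambda)$. Finally, the conditional law given the past is $\mathbb P_\alpha$ for some $\alpha$. The claim follows from (17) and Lemma 4. ■

*Lemma 6:* If the source is stationary and $\delta$ is regular, there are $c_1,c_2>0$ such that

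$$P^*-c_2|\lambda-\lambda^*|^2\le d(\lambda)\le P^*-c_1|\lambda-\lambda^*|^2\qquad\text{on }[0,L]^K.$$

*Proof:* By (3), $-\lambda^*$ is a subgradient of $P^*(\cdot)$ at $\delta$. Hence $\lambda^*=-\nabla P^*(\delta)$, which has positive entries. For small $v$, (3) and the Taylor expansion give

$$d(\lambda)\le P^*(\delta+v)+\lambda\cdot v\le P^*+(\lambda-\lambda^*)\cdot v+c|v|^2.$$

Taking $v=-\eta(\lambda-\lambda^*)$ with a small fixed $\eta$ proves the upper bound.

Let $\bar y_n$ be the expected average backlog of the optimal $n$-slot scheduler for $\lambda^*$. Apply (15) at $\lambda^*$ and complete the square in each $z_t$. The expected cost per slot of any scheduler, at multipliers $\lambda$, is then at least

$$\frac{J_n^*|_{\lambda^*}}n+(\lambda-\lambda^*)\cdot\bar y_n-\frac{|\lambda-\lambda^*|^2}{4\theta}.$$

Along a subsequence, $\bar y_n$ converges to some $\bar y$. Thus $d(\lambda)\ge P^*+(\lambda-\lambda^*)\cdot(\bar y-\delta)-|\lambda-\lambda^*|^2/(4\theta)$. Since $\lambda^*$ is an interior maximizer of $d$, we must have $\bar y=\delta$. ■

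For any scheduler and any fixed interval $I$, let $\mathcal E_I$ be the energy used in $I$, and put

$$S_I=\sum_{t\in I}(Y_t-\delta),\qquad\rho_I=\mathbf E[\mathcal E_I+\lambda^*\cdot S_I]-|I|P^*.$$

The quantity $\rho_I$ is additive over disjoint intervals. The next lemma shows that near-optimality alone forces the accumulated backlog to concentrate. No mixing property of the scheduler is needed.

*Lemma 7:* Under the conditions of Theorem 3(b), there is a constant $H$ such that every scheduler and every interval $I\subseteq[1,T]$ satisfy

$$\rho_I\ge-H,\qquad\mathbf E|S_I|^2\le c|I|\,(\rho_I+H+\ln^2T).$$

*Proof:* Let $H$ bound the right side of Lemma 5(ii) on a small ball around $\lambda^*$. Let $\bar S_I$ be the conditional mean of $S_I$ given the inputs before $I$. Put $\lambda=\lambda^*-\eta\bar S_I/|I|$. Since $\bar S_I/|I|$ is bounded, we can fix $\eta\le1/(2c_2)$ so that $\lambda$ always lies in the ball. Lemmas 5(ii) and 6 give

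$$\mathbf E[\mathcal E_I+\lambda\cdot S_I\,|\,\text{past}]\ge|I|P^*-c_2\eta^2|\bar S_I|^2/|I|-H.$$

Substituting for $\lambda$ and taking expectations yields

$$\rho_I+H\ge\frac{\eta}{2|I|}\,\mathbf E|\bar S_I|^2. \tag{19}$$

We now use a dyadic argument of the kind in [22]. Put $n=|I|$. At level $\ell$, cut $I$ into consecutive blocks of length $2^\ell$, the last possibly shorter. Let $v_\ell^2$ and $w_\ell^2$ be the sums of $\mathbf E|S_{I'}|^2$ and $\mathbf E|\bar S_{I'}|^2$ over these blocks $I'$.

If $I'$ immediately precedes $I''$, then $\mathbf E[S_{I'}\cdot S_{I''}]=\mathbf E[S_{I'}\cdot\bar S_{I''}]$. The Cauchy–Schwarz inequality therefore gives $v_{\ell+1}^2\le v_\ell^2+2v_\ell w_\ell$, and so $v_{\ell+1}\le v_\ell+w_\ell$.

For $2^\ell<n$ there are at most $2n/2^\ell$ blocks. Summing (19) over them gives $w_\ell^2\le c\,(2^\ell(\rho_I+H)+n)$. Also $v_0^2\le cn$. Adding over the levels,

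$$(\mathbf E|S_I|^2)^{1/2}\le c\sqrt{n(\rho_I+H)}+c\sqrt n\,(1+\ln n).\qquad■$$

We turn to the multiplier update. Write $j'=m+1-j$ and $\tau_j=\sum_{i\le\min(j,j')}n_i$. Let $Z=\sum_jS^j$. The definition of the epochs gives

$$n_j\le1+\tau_j/\omega^2\ \text{ for all }j,\qquad n_j\le2n_{j+1}\ \text{ for }m/2<j<m. \tag{20}$$

*Lemma 8:* On every input sequence,

$$\max_{\lambda\in\Lambda}\lambda\cdot Z\le\sum_j\Big[\lambda^j\cdot S^j+\frac{\omega|S^j|^2}{2\tau_j}+\frac{2n_j}\omega|\lambda^j-\lambda^*|^2\Big]+c.$$

*Proof:* We use the proximal follow-the-regularized-leader argument [23], removing the regularizers again in the second half. For $0\le j\le m$, let

$$\phi_j(\lambda)=\lambda\cdot\sum_{i\le j}S^i-\frac1{2\omega}\sum_{i\le\min(j,m-j)}n_i|\lambda-\lambda^i|^2,\qquad\phi_j^*=\max_\Lambda\phi_j.$$

For $j<m$, the maximum is attained at $\lambda^{j+1}$. Let $\lambda^{m+1}$ be a maximizer of $\phi_m$. We have $\phi_0^*=0$ and $\phi_m^*=\max_\Lambda\lambda\cdot Z$.

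For $j\le m/2$, the function $\phi_{j-1}-\frac{n_j}{2\omega}|\cdot-\lambda^j|^2$ is $(\tau_j/\omega)$-strongly concave. It attains its maximum $\phi_{j-1}^*$ at $\lambda^j$. Hence

$$\phi_j^*\le\phi_{j-1}^*+\lambda^j\cdot S^j+\frac{\omega|S^j|^2}{2\tau_j}.$$

For $j>m/2$, the function $\phi_{j-1}$ is itself $(\tau_j/\omega)$-strongly concave. The same inequality then holds with the additional term

$$\frac{n_j}{2\omega}|\lambda^{j+1}-\lambda^{j'}|^2\le\frac{n_j}\omega\big(|\lambda^{j+1}-\lambda^*|^2+|\lambda^{j'}-\lambda^*|^2\big).$$

Sum over $j$, using (20), $n_j=n_{j'}$ and $n_m=1$. ■

We can now prove the theorem.

*The constraints.* Suppose $T\delta_k\ge R$. If real queue $k$ never stops copying, its constraint holds. Suppose it stops after slot $t_0$. Its accumulated backlog up to that slot is at most $T\delta_k-R+B$. Draining adds at most $B^2/(b-a)$, and the queue then stays empty. So the constraint holds in this case too.

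After $t_0$, the real backlogs sum to at most $R$, and the virtual backlogs sum to at most $Z_k+R$. By (1), the total difference of the actions is at most twice the total difference of the backlogs. Writing $\mathcal E_T$ for the virtual energy, we obtain

$$\hat{\mathcal E}_T\le\mathcal E_T+2g\sum_k(Z_k^++2R). \tag{21}$$

*The basic inequality.* Apply Theorem 1 in each epoch, conditionally on the past. By the chain rule, the expected conditional relative entropies sum to $D_T$. Let $\mathcal M$ be the total expected mismatch loss over all epochs. Since $C\le c\omega$ on $\Lambda$, (7) and (16) give, for every small $\epsilon$,

$$\mathcal M\le c\,\omega D_T,\qquad\mathcal M\le2KD_T/\epsilon+c\epsilon^2T. \tag{22}$$

Let $I_j$ be epoch $j$, and put $r_j=\mathbf E[J^*(I_j,\lambda^j)-n_j\gamma(\lambda^j)]$. Then

$$\mathbf E\Big[\mathcal E_T+\sum_j\lambda^j\cdot S^j\Big]=\sum_jn_j\,\mathbf E\,d(\lambda^j)+\sum_jr_j+\mathcal M.$$

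Combining this with Lemma 8 gives

$$\begin{aligned}\mathbf E\Big[\mathcal E_T+\max_{\Lambda}\lambda\cdot Z\Big]\le{}&\sum_jn_j\,\mathbf E\Big[d(\lambda^j)+\frac2\omega|\lambda^j-\lambda^*|^2\Big]\\&+\sum_jr_j+\mathcal M+\sum_j\frac{\omega\,\mathbf E|S^j|^2}{2\tau_j}+c.\end{aligned} \tag{23}$$

*Part (a).* We bound the terms on the right of (23).

- The first sum is at most $TP^*+cT/\omega$.
- Lemma 5(i) and $m=o(T)$ give $\sum_jr_j\le o(T)$.
- By (9) and the second bound in (22), $\mathcal M=o(T)$.
- Since $|S^j|\le cn_j$, (20) bounds the last sum by $c(\omega m+T/\omega)=o(T)$.

On the left, $\max_\Lambda\lambda\cdot Z\ge2g\sum_kZ_k^+-cT/\omega$. Now (21) gives the upper bound in (a), and (4) gives the lower bound.

*Part (b).* For large $T$ we have $2/\omega\le c_1$. By Lemma 6, the first sum in (23) is then at most $TP^*$. Lemma 5(ii) gives $\sum_jr_j\le c\omega m\le c\omega^3\ln T$. By (9) and (22), $\mathcal M\le c\omega\ln T$.

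Let $\rho=\rho_{[1,T]}$ for the virtual scheduler. At most $2\omega^2$ epochs have $\tau_j<\omega^2$. Each of these has length one, so together they contribute at most $c\omega^3$ to the last sum in (23). In every other epoch, (20) gives $\omega n_j/\tau_j\le2/\omega$. By Lemma 7, the last sum is therefore at most

$$\frac c\omega\big[\rho+m(H+\ln^2T)\big]+c\omega^3.$$

Put $\zeta=\min\{2g,\ \min_k\lambda_k^*/2\}$. For large $T$, the vector with entries $\lambda_k^*+\zeta\,\mathrm{sign}(Z_k)$ lies in $\Lambda$. The left side of (23) is thus at least $TP^*+\rho+\zeta\,\mathbf E\|Z\|_1$. Collecting terms,

$$(1-c/\omega)\rho+\zeta\,\mathbf E\|Z\|_1\le O(\omega\ln^3T).$$

Since $\rho\ge-H$, both $\rho$ and $\mathbf E\|Z\|_1$ are $O(\omega\ln^3T)$. Finally, $\mathbf E\,\mathcal E_T=TP^*+\rho-\lambda^*\cdot\mathbf EZ$, and (21) completes the proof. ■

### E. Proof of Theorem 4

(a) Put $n=\lfloor1/(4\ell)\rfloor\ge1/(8\ell)$ and $n'=\lceil4/\ell\rceil$. All users receive the same input, which consists of $r$ episodes. An episode begins with $n$ slots with arrival $a$ and gain 1. It ends with $n'$ slots with no arrivals and a constant gain. That gain is 10 or $1/4$, according to an independent fair coin. We count the cost per user and per episode.

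Suppose first that the coin is known. If the later gain is $1/4$, sending each arrival at once costs $3n$. If it is 10, one can hold all $na\le B$ units and then send $a$ per slot. This costs $0.3n+\ell an^2\le0.65n$. Both plans end with an empty queue, and their mean cost is at most $1.825n$.

Now take any scheduler. Its backlog after the first $n$ slots is at least $\sum_t(a-U_t)$, and it is independent of the coin. If the gain becomes $1/4$, each unit of that backlog costs at least 4, whether it is sent or held for $n'$ slots. The expected cost is therefore at least

$$n\min_u\big[e^u-1+2(a-u)\big]=n(1+2\ln2)>2.38n.$$

The difference exceeds $n/2\ge1/(16\ell)$. Summing over users and episodes, the average excess over the $2^r$ sequences is at least $Kr/(16\ell)$.

(b) A slot is *bad*, with input $(a,1)$, with probability $q\in[0.05,0.15]$. Otherwise it is *good*, with input $(0,10)$. Put $\beta=0.1+0.9q<1/4$, and let $v\in(2,4)$ solve $\beta v^2+v=4$.

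Consider the following scheduler. In a good slot it empties the queue. In a bad slot $t<T$ with $Y_{t-1}=0$, it leaves $Y_t=\ln v$. In every other bad slot it leaves $Y_t=B$.

Set $p_t=e^{U_t}/X_t$, so that (10) holds. Set $\pi_t=\mathbf E[p_{t+1}|\xi^t]$ and $\pi_T=0$. If $t<T$ and $Y_t>0$, then $\pi_t=\beta e^{Y_t}$. We check (11) in each case.

- In a good slot, $Y_t=0$ and $p_t\le0.4<1+\pi_t$.
- In a bad slot with $Y_{t-1}=0$ and $t<T$, we have $p_t=4/v=1+\beta v=1+\pi_t$.
- In a bad slot with $Y_{t-1}=0$ and $t=T$, we have $p_T=1=1+\pi_T$.
- In any other bad slot, $Y_t=B$ and $p_t\ge v>1+4\beta\ge1+\pi_t$.

Call this scheduler's actions $U_t^q$. Sum (13) over $t$ and take expectations. The price terms telescope. This shows that the scheduler is optimal, and that any scheduler has regret at least $\frac\mu2\sum_t\mathbf E(U_t-U_t^q)^2$.

For $2\le t<T$, consider the event that slot $t-1$ is good and slot $t$ is bad. It has probability $q(1-q)$ and is independent of $\xi^{t-2}$. On this event $U_t^q=\psi(q)$, where $\psi(q)=\ln(4/v)$. The derivative $\psi'(q)=0.9v/(2\beta v+1)$ is bounded away from zero.

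On the same event, $U_t$ is an estimator of $\psi(q)$ from $t-2$ Bernoulli samples. Fix a smooth prior on $[0.05,0.15]$ that vanishes at the endpoints and has finite Fisher information $I_0$. By the van Trees inequality [24], the mean squared error averaged over the prior is at least

$$\frac{(\mathbf E\psi')^2}{(t-2)\,\mathbf E[1/(q(1-q))]+I_0}\ge\frac ct.$$

Summing over $t$ shows that the regret averaged over the prior is at least a constant times $\ln T$. Some $q$ therefore has at least this regret. ■
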